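\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Acc}{\mathbb{A}}
\newcommand{\Err}{\mathbb{E}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Perceptron Bounds for Representative Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a neural network is cheaper when each group of nearby points with the same label is replaced by one representative. Gonzalez-Diaz, Guti\'errez-Naranjo and Paluzo-Hidalgo showed that, when the groups have equal size, this replacement preserves the accuracy of a perceptron with enough margin and changes its mean squared error only slightly. We give a shorter, self-contained proof. Both of their error bounds are read off from one application of the mean value theorem to the whole loss, with no preliminary estimates on powers of the sigmoid. The same computation lowers their constant from $43/54$ to $8/27$, which is optimal. We also correct a boundary case of the accuracy statement. The proofs apply unchanged to multi-layer networks with one sigmoid output.
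\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of training a neural network grows with the dataset, so it is natural to ask when a smaller dataset can do the same job. For example, in \cite{Sener} the loss on a dataset is bounded in terms of the covering radius of a subset. In \cite{Claici} summaries are chosen to be close to the data in Wasserstein distance, and in \cite{Craig} a weighted subset is chosen to approximate the full gradient.

In \cite{GGP}, Gonzalez-Diaz, Guti\'errez-Naranjo and Paluzo-Hidalgo studied {\it $\eps$-representative datasets}, in which every original point has a representative with the same label at distance at most $\eps$. Their main result concerns the perceptron and comes in three statements: equality of accuracies under a margin condition, a bound on the difference of mean squared errors in terms of local slopes of the sigmoid, and a uniform bound on that difference \cite[Theorems 2, 3 and 4]{GGP}. Later, the accuracy argument was adapted to decision trees in \cite{Trees}, and representativeness was used to compare data reduction methods in \cite{Survey}. We know of no other proof of the three statements.

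The error bounds are proved in \cite{GGP} by expanding the loss $(c-\sigma)^2$, where $c$ is the label and $\sigma$ is the sigmoid, and estimating $\sigma$ and $\sigma^2$ separately. This takes a study of the second derivative of $\sigma^m$, a three-case estimate for the increments of $\sigma^m$, and a uniform version of that estimate \cite[Lemmas 3 and 4, Corollary 3]{GGP}. The pieces are then recombined, giving the constant $\frac12+\frac8{27}=\frac{43}{54}$.

In this paper we do not expand the square. For either label, the slope of the loss has absolute value $2t^2(1-t)$, where $t=|c-\sigma|$. Both error bounds follow from this formula in one line each, the three auxiliary results are not needed, and the term $\frac12$ disappears.

This is where the simplification lies, and the other ingredients are known. Comparing two means by pairing their terms is done in \cite{GGP}. It is also the elementary half of the duality behind \cite[Proposition 1]{Claici}, which gives a uniform bound once a Lipschitz constant for the loss is supplied. Our accuracy proof condenses the half-space argument of \cite{GGP} and keeps track of a tie that was overlooked there.

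Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:rep} introduces representative datasets. The three statements are proved in Section~\ref{sec:perceptron}. Its two subsections, on which the proofs do not depend, contain examples and a comparison of training runs. Section~\ref{sec:multi} treats multi-layer networks, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

A (binary) {\it dataset} is a set $\D=\{(x,c_x):x\in X\}$, where $X\subset\R^n$ is finite and nonempty and $c_x\in\{0,1\}$. For weights $w=(w_0,\dots,w_n)$ we write $wx=w_0+w_1x_1+\dots+w_nx_n$. The {\it sigmoid} $\sigma(z)=1/(1+e^{-z})$ takes values in $(0,1)$ and satisfies $\sigma'=\sigma(1-\sigma)$.

\begin{definition}
The perceptron $\cN_w$ gives $x$ the label $1$ if $\sigma(wx)\ge\frac12$, that is, if $wx\ge0$, and the label $0$ otherwise. Its accuracy and its mean squared error on $\D$ are
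$$\Acc(\D,\cN_w)=\frac1{|X|}\sum_{x\in X}\mathbf 1\big[\cN_w(x)=c_x\big],
\qquad
\Err(w,X)=\frac1{|X|}\sum_{x\in X}\big(c_x-\sigma(wx)\big)^2 .$$
\end{definition}

We fix any norm on $\R^n$ and denote by $\|w\|_*$ the dual norm of $(w_1,\dots,w_n)$. By definition,
\begin{equation}\label{eq:dual}
|wx-wx'|\le\|w\|_*\,\|x-x'\|.
\end{equation}
Only this inequality will be used, so $\|w\|_*$ may be replaced by any larger number. In particular, for the Euclidean norm it may be replaced by $\|w\|$, with or without the bias $w_0$.

\section{Representative Datasets}\label{sec:rep}

It is convenient to describe a representative dataset by the map that sends each point to its representative.

\begin{definition}\label{def:rep}
A dataset $\tD$ with set of points $\tX$ is $\eps$-representative of $\D$ if there is a map $x\mapsto\tx$ from $X$ to $\tX$ with $c_{\tx}=c_x$ and $\|x-\tx\|\le\eps$ for all $x\in X$. It is $\lambda$-balanced if the map can be chosen so that every point of $\tX$ has exactly $\lambda$ preimages. Such a map is then fixed.
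\end{definition}

This definition makes explicit two conventions used in the proofs of \cite{GGP}. First, the definition there allows an isometry, and we take $\tX$ to be the set obtained after applying it. Second, the groups of $\lambda$ represented points partition $X$. This is used in \cite{GGP} as the equality $|X|=\lambda|\tX|$, and it is part of the definition in \cite{Trees}. Subsection~\ref{sec:examples} shows that all three statements fail if either convention is dropped.

Balance is needed only for the following identity.

\begin{lemma}\label{lem:pair}
Let $\tD$ be a $\lambda$-balanced $\eps$-representative dataset of $\D$. For any $g:\R^n\times\{0,1\}\to\R$, the mean of $g$ over $\D$ minus its mean over $\tD$ equals
$$\frac1{|X|}\sum_{x\in X}\big(g(x,c_x)-g(\tx,c_x)\big).$$
\end{lemma}

\begin{proof}
The list $(\tx,c_x)_{x\in X}$ consists of $\lambda$ copies of $\tD$, so $g$ has the same mean over it as over $\tD$.
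\end{proof}

\section{The Perceptron Case}\label{sec:perceptron}

Throughout this section, $\tD$ is a $\lambda$-balanced $\eps$-representative dataset of $\D$ and $w\in\R^{n+1}$ is arbitrary. We begin with the accuracy, under the margin hypothesis of \cite[Theorem 2]{GGP}.

\begin{theorem}\label{th:acc}
Suppose that $\eps\|w\|_*\le|wx|$ for all $x\in X$, and let $B=\{x\in X: wx<0=w\tx\}$. Then
$$\Acc(\D,\cN_w)-\Acc(\tD,\cN_w)=\frac1{|X|}\sum_{x\in B}(1-2c_x).$$
In particular, the accuracies are equal if $\eps\|w\|_*<|wx|$ for all $x\in X$, or if $\tX\subseteq X$.
\end{theorem}

\begin{proof}
By \eqref{eq:dual}, $|wx-w\tx|\le\eps\|w\|_*\le|wx|$. Thus $wx\ge0$ implies $w\tx\ge0$, and $wx<0$ implies $w\tx\le0$. So the predicted label changes only for $x\in B$, where it goes from $0$ to $1$, and Lemma~\ref{lem:pair} gives the formula. Finally, any $x\in B$ satisfies $|wx|=\eps\|w\|_*>0=|w\tx|$, so the hypothesis is not strict and $\tx\notin X$.
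\end{proof}

The statement in \cite{GGP} omits the sum over $B$, which can be nonzero (see Subsection~\ref{sec:examples}). Since our formula is exact, it gives that statement in every case in which it is true.

We now turn to the errors. For $x\in X$ and $m=1,2$, let $\rho_m(x)$ be the maximum of $(\sigma^m)'$ on the closed interval with endpoints $wx$ and $w\tx$, where $\sigma^m$ is the $m$-th power of $\sigma$.

\begin{theorem}\label{th:err}
We have
$$\big|\Err(w,X)-\Err(w,\tX)\big|\le\frac1{|X|}\sum_{x\in X}\min\Big\{2c_x\rho_1(x)+\rho_2(x),\ \frac8{27}\Big\}\,|wx-w\tx|.$$
\end{theorem}

\begin{proof}
Fix $x\in X$ and put $c=c_x$. By the mean value theorem there is $\beta$ between $wx$ and $w\tx$ such that, with $s=\sigma(\beta)$,
\begin{equation}\label{eq:mvt}
\big|(c-\sigma(wx))^2-(c-\sigma(w\tx))^2\big|=\kappa\,|wx-w\tx|,
\qquad \kappa=2\,|c-s|\,s(1-s).
\end{equation}
Since $|c-s|\le c+s$, we have $\kappa\le2c\,\sigma'(\beta)+(\sigma^2)'(\beta)\le2c\rho_1(x)+\rho_2(x)$. Since $t=|c-s|$ is either $s$ or $1-s$, the arithmetic--geometric mean inequality gives $\kappa=t\cdot t\cdot(2-2t)\le(2/3)^3$. Now average over $x$ and use Lemma~\ref{lem:pair}.
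\end{proof}

The first entry of the minimum gives \cite[Theorem 3]{GGP}. To match the notation, observe that the three-case formula defining $\rho_m$ there evaluates $(\sigma^m)'=m\sigma^m(1-\sigma)$ at the point of the interval nearest to $\log m$. This is our maximum, because the derivative of $s^m(1-s)$ has the sign of $m-(m+1)s$, and $\sigma(\log m)=m/(m+1)$. The second entry gives \cite[Theorem 4]{GGP} with a better constant.

\begin{corollary}\label{cor:delta}
We have $|\Err(w,X)-\Err(w,\tX)|\le\frac8{27}\|w\|_*\eps$. In particular, if $\delta>0$ and $\eps\|w\|_*\le\frac{54}{43}\delta$, then $|\Err(w,X)-\Err(w,\tX)|\le\frac{16}{43}\delta<\delta$.
\end{corollary}

\begin{proof}
Insert \eqref{eq:dual} in Theorem~\ref{th:err}.
\end{proof}

This completes the proof of the three statements.

\subsection{Examples}\label{sec:examples}

The first example shows that the constant is optimal. The other three explain the set $B$ and the conventions of Section~\ref{sec:rep}. In all of them $n=1$ and $w=(0,1)$, so $wx=x$ and $\|w\|_*=1$.

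\begin{enumerate}
\item {\it The constant.} Let $0<\eps<1$ and $\tX=\{\log2\}$, and let $X$ consist of $\lambda$ points of the interval $[\log2+\eps-\eps^2,\ \log2+\eps]$. Give every point the label $0$. As $(\sigma^2)'(\log2)=\frac8{27}$, the errors differ by $\frac8{27}\eps+O(\eps^2)$. So the constant in Corollary~\ref{cor:delta} cannot be lowered for any $\lambda$.

\item {\it The tie.} Let $X=\{-1,1\}$ and $\tX=\{0\}$, with all labels $0$, $\eps=1$ and $\lambda=2$. The margin hypothesis holds with equality, $B=\{-1\}$, and the accuracies are $\frac12$ and $0$.

\item {\it Overlapping groups.} Let $0<\eps<1$, $X=\{-1-\eps,\,-1,\,1,\,1+\eps,\,1+2\eps\}$ and $\tX=\{-1,\,1,\,1+2\eps\}$, with all labels $1$. Each point of $\tX$ is within $\eps$ of exactly two points of $X$. These groups cover $X$, but two of them overlap. The accuracies are $\frac35$ and $\frac23$. As $\eps\to0$, the difference of the errors tends to $\frac1{15}\big(\sigma(1)^2-\sigma(-1)^2\big)\ne0$.

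\item {\it The isometry.} The datasets $\{(1,1)\}$ and $\{(-1,1)\}$ coincide after a translation, but they have different accuracies and different errors.
\end{enumerate}

\subsection{Stochastic Gradient Descent}\label{sec:sgd}

Like the theorems of \cite{GGP}, the results above evaluate the same weights on two datasets (a point also made for trees in \cite{Trees}). The motivation, however, is to compare two training runs. For completeness we add such a comparison, using a standard stability recursion of the kind found in \cite{Hardt}.

Here all norms are Euclidean. Let $G(w,x,c)=(\sigma(wx)-c)\,\sigma'(wx)\,(1,x)$ be the gradient of $\frac12(c-\sigma(wx))^2$ with respect to $w$. Given samples $(x^i,c_i)\in\D$ and learning rates $\eta_i>0$ for $0\le i<T$, put $\tw^0=w^0$ and
$$w^{i+1}=w^i-\eta_i\,G(w^i,x^i,c_i),\qquad \tw^{i+1}=\tw^i-\eta_i\,G(\tw^i,\tx^i,c_i).$$
If the $x^i$ are independent and uniform on $X$, then by balance the $\tx^i$ are independent and uniform on $\tX$. The two sequences are then runs of stochastic gradient descent on $\D$ and on $\tD$.

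\begin{proposition}\label{prop:sgd}
Let $S=\sum_i\eta_i$ and suppose that $\|(1,x)\|\le R$ on $X\cup\tX$. There is a constant $C$, depending only on $n$, $R$, $S$ and $\|w^0\|$, such that
$$\big|\Err(w^T,X)-\Err(\tw^T,X)\big|\le\tfrac8{27}C\eps,$$
and the accuracies of $\cN_{w^T}$ and $\cN_{\tw^T}$ on $\D$ differ by at most the fraction of points $x\in X$ with $|w^Tx|\le C\eps$.
\end{proposition}

\begin{proof}
Every gradient used has norm at most $R$, so both runs stay in the ball $\|w\|\le\|w^0\|+RS$. The product of this ball with $\{x:\|(1,x)\|\le R\}$ is compact and convex, and $G$ is smooth. Hence there is $K$ such that, on this product and for both labels,
$$\|G(w,x,c)-G(w',x',c)\|\le K\big(\|w-w'\|+\|x-x'\|\big).$$
The numbers $d_i=\|w^i-\tw^i\|+\eps$ therefore satisfy $d_0=\eps$ and $d_{i+1}\le(1+K\eta_i)d_i$, so $d_T\le e^{KS}\eps$. With $C=Re^{KS}$ we get $|w^Tx-\tw^Tx|\le C\eps$ for all $x\in X$. The two predictions thus agree whenever $|w^Tx|>C\eps$. The error bound follows from \eqref{eq:mvt}, applied to $w^Tx$ and $\tw^Tx$, and from $\kappa\le\frac8{27}$.
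\end{proof}

\section{The Multi-layer Neural Network Case}\label{sec:multi}

In \cite{GGP} this case is studied experimentally. Our proofs of the three statements use the function $x\mapsto wx$ only through \eqref{eq:dual}, so they also prove the following.

\begin{corollary}
Let $h:\R^n\to\R$ be $L$-Lipschitz, and consider the network with output $\sigma(h(x))$ that predicts $1$ exactly when $h(x)\ge0$. Then Theorems~\ref{th:acc} and~\ref{th:err} and Corollary~\ref{cor:delta} hold with $h(x)$ and $h(\tx)$ in place of $wx$ and $w\tx$, and with $L$ in place of $\|w\|_*$.
\end{corollary}

If $h$ is a composition of affine layers and $1$-Lipschitz activations such as ReLU, then for the Euclidean norm one may take $L$ to be the product of the operator norms of the weight matrices, as in \cite{Szegedy}.

\section{Conclusions and future work}\label{sec:conclusions}

The perceptron theorems for representative datasets reduce to comparing each point with its representative. For the accuracy, this is a comparison of signs. For the error, it is the single identity \eqref{eq:mvt}, which also gives the optimal constant.

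If each representative is weighted by the fraction of $X$ that it represents, as is usual for coresets \cite{Craig}, then Lemma~\ref{lem:pair} holds without balance, and so do the three statements. The constant in Proposition~\ref{prop:sgd} grows quickly with the sum of the learning rates. It would be useful to find conditions on the data under which the two runs stay close for all time.

\end{document}
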